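# CAPITAL ARBITRAGE UNDER VaR WITH MONOTONE REINSURANCE OF INDEPENDENT RISKS: A SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An insurer shares a portfolio of independent losses with $m-1$ reinsurers, and each party holds its own value at risk (VaR) at confidence level $1-\alpha$. We ask how much risk can be left uncovered when every party's share must increase with every individual loss. If each loss is at most $b$ and their sum has standard deviation $\sigma$, we prove that the expected loss in excess of the total capital is at most $\alpha(\sigma\sqrt{\pi m}+8mb)/(1-\alpha)$. The order $\alpha\sigma\sqrt m$ is attained. For identically distributed losses with finite variance, let first the portfolio size and then $m$ tend to infinity, with $m^{-C}\le\alpha\le Cm^{-1/2}$ for a constant $C$. The worst case is then asymptotically between $1$ and $\sqrt{\pi/2}$ times $\alpha\sigma\sqrt m$. In the same limit, with $\alpha=m^{-a}$ and $a>1$, the losses exceed the minimal total capital with probability (i) $\alpha m^{o(1)}$ if the ceded loss functions are increasing and convex; (ii) $\alpha m^{1/2+o(1)}$ if the ceded and retained loss functions are increasing; and (iii) $\alpha m$, the known unconstrained value, if only the retained loss function is increasing.

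## KEYWORDS

Value at risk; Optimal reinsurance; Regulatory arbitrage; Moral hazard; Risk sharing; Covariance inequality.

## 1. INTRODUCTION

Reinsurance is bought to transfer risk, and also to release regulatory capital. When capital is measured by value at risk (VaR), the two purposes can diverge, because a loss may be moved to a party whose VaR does not register it. A supervisor therefore needs to know which restrictions on contracts keep this under control.

Chi and Tan (2011), building on Cai et al. (2008), show that such restrictions matter already for one loss and one reinsurer. They compare three nested classes of contracts. In $\mathcal C^1$ the ceded loss is increasing and convex, in $\mathcal C^2$ the ceded and retained losses are increasing, and in $\mathcal C^3$ only the retained loss is increasing (and left-continuous). With expected value premiums, the VaR-optimal contracts are the stop-loss, the limited stop-loss and the truncated stop-loss, respectively. The optimum under conditional value at risk (CVaR) is the same in all three classes. The condition defining $\mathcal C^2$ removes the incentive to inflate or conceal losses (see Huberman et al. (1983)), and it has become the standard assumption in the subject.

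With more parties, more is at stake. Suppose an aggregate loss $S$ is divided among $m$ parties, each of which holds the VaR of its share at level $1-\alpha$. Embrechts et al. (2018) prove that the smallest total capital over unrestricted divisions is $VaR_{m\alpha}(S)$ when $m\alpha<1$. Wang (2016) and Weber (2018) show that sufficiently many entities can make the downside risk vanish from the capital requirement altogether. If instead all shares are increasing functions of $S$, they are comonotonic and their VaRs add up to $VaR_\alpha(S)$. For a single loss, then, $\mathcal C^2$ eliminates the arbitrage.

However, an insurer holds a portfolio $X=(X_1,\dots,X_n)$, and treaties are written on policies and lines as well as on the aggregate. The moral hazard argument requires each share to increase in each $X_i$. Such shares are generally not comonotonic, so neither of the two answers above applies. Related work treats transfers within insurance groups (Filipović and Kupper (2008), Asimit et al. (2013)), networks of insurers with a common reinsurer (Bäuerle and Glauner (2018)), and comonotonic improvement under side constraints (Blier-Wong and Lauzier (2026)). To our knowledge, the size of the arbitrage that survives coordinatewise monotonicity has not been determined. We make three contributions.

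First, we bound the arbitrage for all monotone contracts at once. For independent losses bounded by $b$, with $\sigma^2=\mathrm{Var}(S)$, the total capital $K$ satisfies
$$\mathbb E[(S-K)_+]\le\frac{\alpha}{1-\alpha}\left(\sigma\sqrt{\pi m}+8mb\right).\tag{1.1}$$
This holds for every $n$, $m$ and $\alpha$, and the losses need not be identically distributed. The proof uses an inequality of isoperimetric type. It bounds the hazard rate of a share at a given level from below by the mean time needed to reach that level when all losses are gradually raised.

Second, we show that the square root is the true order for large portfolios of independent, identically distributed (i.i.d.) losses with finite variance. As $n\to\infty$, the upper bound improves to $\sqrt{\pi/2}\,\alpha\sigma\sqrt m/(1-\alpha)$. If then $m\to\infty$ with $m^{-C}\le\alpha\le Cm^{-1/2}$, we construct monotone contracts that attain $(1-o(1))\alpha\sigma\sqrt m$. The constant is thus between $1$ and $1.26$; we do not determine it exactly. Removing the whole margin over the expected loss takes a number of parties of order $\alpha^{-2}$, against $1/(2\alpha)$ without the constraint. At the 99.5% level this means more than 4000 parties instead of 100.

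Third, we separate the three classes quantitatively. For the same portfolios and $\alpha=m^{-a}$ with $a>1$, they allow the probability of a shortfall to be multiplied by $m^{o(1)}$, $m^{1/2+o(1)}$ and $m$, respectively. The last value is an adaptation of the known unconstrained result.

Section 2 sets up the model, and Section 3 treats the three classes under VaR. Section 4 discusses CVaR, positively dependent losses and heavy tails. Section 5 concludes.

## 2. RISK MEASURE BASED MODELS WITH SEVERAL REINSURERS

Let $X_1,\dots,X_n$ be non-negative losses with distribution functions $F_i$. Write $S(x)=x_1+\dots+x_n$, $S=S(X)$ and $\sigma^2=\mathrm{Var}(S)$. Until Section 4, the losses are independent and $0<\sigma<\infty$. We take $m\ge2$ and $0<\alpha<1$. "Increasing" means non-decreasing in each coordinate, and $\wedge$, $\vee$ denote minimum and maximum.

**Definition 2.1.** *A reinsurance programme is a vector $f=(f_1,\dots,f_m)$ of non-negative Borel functions on $[0,\infty)^n$ with $\sum_jf_j(x)=S(x)$. The insurer retains $f_1(X)$ and cedes $f_2(X),\dots,f_m(X)$. The total capital is*
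$$K(f)=\sum_{j=1}^m v_j,\qquad v_j=VaR_\alpha(f_j(X))=\inf\{y:\mathbb P(f_j(X)>y)\le\alpha\}.$$

Premiums are deterministic transfers between the parties. They cancel in the sum of the VaRs, so no premium principle is needed.

**Definition 2.2.** *The admissible classes are*
$$\begin{aligned}
\mathcal C^1&=\{f: f_2,\dots,f_m\text{ are increasing and convex}\},\\
\mathcal C^2&=\{f: f_1,\dots,f_m\text{ are increasing}\},\\
\mathcal C^3&=\{f: f_1\text{ is increasing}\}.
\end{aligned}$$

For $f\in\mathcal C^1$, the total ceded loss is convex and at most $S(x)$, so its slope in each coordinate is at most one. Hence $\mathcal C^1\subset\mathcal C^2\subset\mathcal C^3$. Every $f\in\mathcal C^2$ satisfies
$$0\le f_j(x')-f_j(x)\le S(x')-S(x),\qquad x\le x'.\tag{2.1}$$
The problem we study is
$$\textbf{VaR-optimization:}\qquad K_c=\inf_{f\in\mathcal C^c}K(f),\qquad c=1,2,3.\tag{2.2}$$

A portfolio is *homogeneous* if it consists of the first $n$ terms of a fixed i.i.d. sequence with finite positive variance. For such portfolios, and fixed $\alpha$ and $m$, the limiting safety margins are
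$$\kappa_c^-=\liminf_{n\to\infty}\frac{K_c-\mathbb E[S]}{\sigma},\qquad\kappa_c^+=\limsup_{n\to\infty}\frac{K_c-\mathbb E[S]}{\sigma}.$$
Let $Z$ be standard normal with survival function $\bar\Phi$, and put
$$z_\alpha=\bar\Phi^{-1}(\alpha),\qquad\ell(\kappa)=\mathbb E[(Z-\kappa)_+].$$
The function $\ell$ decreases continuously and strictly from $\infty$ to $0$. By the central limit theorem and uniform integrability, uniformly in $\kappa$,
$$\mathbb P(S>\mathbb E[S]+\kappa\sigma)\to\bar\Phi(\kappa),\qquad\sigma^{-1}\mathbb E[(S-\mathbb E[S]-\kappa\sigma)_+]\to\ell(\kappa).\tag{2.3}$$

We need two standard tools. The first reduces lower bounds on capital to bounded losses.

**Lemma 2.1.** *Replacing every $X_i$ by $X_i\wedge b$ increases neither $\sigma$ nor $K(f)$ for $f\in\mathcal C^2$. For a homogeneous portfolio there are $b_n=o(\sigma)$ with $\sum_{i\le n}\mathbb E[(X_i-b_n)_+]=o(\sigma)$.*

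**Proof.** The map $x\mapsto x\wedge b$ is 1-Lipschitz and the $f_j$ are increasing, which gives the first claim. For fixed $\varepsilon>0$,
$$\sqrt n\,\mathbb E[(X_1-\varepsilon\sqrt n)_+]\le\varepsilon^{-1}\mathbb E[X_1^2\,\mathbb I(X_1>\varepsilon\sqrt n)]\to0.$$
Take $b_n=\varepsilon_n\sqrt n$ with $\varepsilon_n\to0$ slowly enough. □

The second is a covariance representation of the kind studied by Bobkov et al. (2001). Write $x_{-i}$ for $x$ without its $i$th coordinate, and $\mathrm{Cov}_i$ for the covariance of two functions of one variable under $F_i$. Obtain $Y^\rho$ from $X$ by keeping each coordinate with probability $\rho$ and otherwise replacing it by an independent copy, independently over the coordinates.

**Lemma 2.2.** *For bounded Borel functions $U$ and $V$,*
$$\mathrm{Cov}(U(X),V(X))=\int_0^1\sum_{i=1}^n\mathbb E\Big[\mathrm{Cov}_i\big(U(X_{-i},\cdot),V(Y^\rho_{-i},\cdot)\big)\Big]\,\mathrm d\rho.\tag{2.4}$$

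**Proof.** Keep coordinate $i$ with its own probability $\rho_i$. Then $\mathbb E[U(X)V(Y)]$ is affine in $\rho_i$, and its partial derivative is the $i$th summand. Integrate along $\rho_1=\dots=\rho_n$. □

Two increasing functions of one variable have non-negative covariance. By (2.4) the same holds for increasing functions of $X$, which is the inequality of Harris (1960).

## 3. MINIMAL CAPITAL UNDER VaR RISK MEASURE

### 3.1. Capital minimization with $\mathcal C^1$ constraint

Convexity gives each reinsurer a fixed maximal participation in each policy. This makes the sum of the reinsurers' uncovered losses almost deterministic.

**Proposition 3.1.** *Suppose $X_i\le b$ for all $i$. For $f\in\mathcal C^1$ and $\delta>0$,*
$$\mathbb P\left(S>K(f)+mb+\alpha\sigma\sqrt{\frac m{1-\alpha}}+\delta\sigma\right)\le\alpha(1+\delta^{-2}).$$

**Proof.** For $j\ge2$ let $c_{ij}=\lim_{u\to\infty}f_j(u\mathbf e_i)/u$, where $\mathbf e_i$ is the $i$th unit vector. Then $\sum_{j\ge2}c_{ij}\le1$. By (2.1), each convex function $f_j(x_{-i},\cdot)$ has asymptotic slope $c_{ij}$, so it is $c_{ij}$-Lipschitz.

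Put $h_j=(f_j-v_j-b)_+$ and $h=\sum_{j\ge2}h_j$. The section $h_j(X_{-i},\cdot)$ vanishes on $[0,b]$ unless $f_j(X_{-i},b)>v_j+b$. This event implies $f_j(X)>v_j$, so it has probability at most $\alpha$. Therefore
$$\mathrm{Cov}(h(X),S)=\sum_{j\ge2}\sum_i\mathbb E\big[\mathrm{Cov}_i(h_j(X_{-i},\cdot),\mathrm{id})\big]\le\alpha\sum_i\sum_{j\ge2}c_{ij}\mathrm{Var}(X_i)\le\alpha\sigma^2.$$
The functions $h_j$ and $S(x)-h(x)$ are increasing, so Harris's inequality gives
$$\sum_{j\ge2}\mathrm{Var}(h_j(X))\le\mathrm{Var}(h(X))\le\mathrm{Cov}(h(X),S)\le\alpha\sigma^2.$$

Since $\mathbb P(h_j(X)>0)\le\alpha$, the Cauchy–Schwarz inequality yields $\mathbb E[h_j(X)]^2\le\frac\alpha{1-\alpha}\mathrm{Var}(h_j(X))$. A second application gives $\mathbb E[h(X)]\le\alpha\sigma\sqrt{m/(1-\alpha)}$. Finally, $S\le K(f)+mb+h(X)$ outside the event $\{f_1(X)>v_1\}$. Chebyshev's inequality for $h(X)$ completes the proof. □

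**Theorem 3.1.** *For a homogeneous portfolio and any $\delta>0$ with $\alpha(1+\delta^{-2})<1$,*
$$z_{\alpha(1+\delta^{-2})}-\delta-\alpha\sqrt{\frac m{1-\alpha}}\le\kappa_1^-\le\kappa_1^+\le z_\alpha.$$
*In particular, $z_\alpha-\kappa_1^\pm\to0$ as $\alpha\sqrt m\to0$.*

**Proof.** Buying no reinsurance gives the upper bound. For the lower bound, apply Proposition 3.1 to the truncated losses of Lemma 2.1 and use (2.3). The last claim follows because $z_\alpha-z_{c\alpha}\to0$ as $\alpha\to0$ for fixed $c$, and $\delta$ is arbitrary. □

### 3.2. Capital minimization with $\mathcal C^2$ constraint: a universal bound

In this subsection $0\le X_i\le b$. We first construct a process that raises the losses.

For $u>\operatorname{ess\,inf}X_i$, the function $\mathbb E[X_i]-\mathbb E[X_i\mid X_i\le u]$ is bounded, decreasing and right-continuous, and it vanishes for $u\ge b$. It therefore equals $\nu_i((u,\infty))$ for a finite measure $\nu_i$ on $(\operatorname{ess\,inf}X_i,b]$. This measure satisfies
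$$F_i(u)\,\nu_i((u,\infty))=\mathrm{Cov}(X_i,\mathbb I(X_i>u)),\qquad u\in\mathbb R.\tag{3.1}$$

Take independent Poisson point processes with intensities $\mathrm dt\,\nu_i(\mathrm du)$, independent of $X$. Let $X_i^t$ be the maximum of $X_i$ and the marks of the $i$th process up to time $t$. Then $X^t$ is a Markov process on $[0,b]^n$, increasing in $t$ and in its starting point. Its generator is the bounded operator $L=\sum_iL_i$, where
$$L_iV(x)=\int\big[V(x_{-i},x_i\vee u)-V(x)\big]\,\nu_i(\mathrm du).$$

For a bounded Borel function $\chi$ of one variable,
$$\mathbb E[L_i\chi(X_i)]=\mathrm{Cov}(X_i,\chi(X_i)).\tag{3.2}$$
Indeed, both sides integrate $\chi$ against finite signed measures, and these agree on half-lines by (3.1). Also by (3.1),
$$\mathbb E[S(X^t)-S(X)]=\sum_i\int_0^bF_i(u)\big(1-e^{-t\nu_i((u,\infty))}\big)\,\mathrm du\le t\sigma^2.\tag{3.3}$$

The next lemma is the key step. It is a one-sided analogue, for product measures, of the Gaussian $L^1$ transport inequality that follows from the Gaussian covariance representation.

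**Lemma 3.1.** *Let $g(x)$ and $S(x)-g(x)$ be increasing on $[0,b]^n$, and set*
$$\theta(y)=\int_0^\infty\mathbb P(g(X^t)\le y)\,\mathrm dt.$$
*For every $y$ and every $w>2b$, with the convention $\infty\cdot0=0$,*
$$(w-2b)\,\theta(y)\,\mathbb P(g(X)>y+w)\le\mathbb P(y<g(X)\le y+w).\tag{3.4}$$

**Proof.** Fix $t_0<\infty$ and define
$$U(x)=(g(x)-y-b)_+\wedge(w-2b),\qquad V(x)=-\int_0^{t_0}\mathbb P_x(g(X^t)\le y)\,\mathrm dt,$$
where $\mathbb P_x$ refers to the process started at $x$. Both functions are increasing, so $L_iV\ge0$. Kolmogorov's equation gives
$$LV(x)=\mathbb I(g(x)\le y)-\mathbb P_x(g(X^{t_0})\le y)\le1.$$
Since $V=0$ where $g>y$, we have $UV=0$. Hence
$$\mathrm{Cov}(U(X),V(X))=\mathbb E[U(X)]\,\mathbb E[-V(X)]\ge(w-2b)\,\mathbb P(g(X)>y+w)\int_0^{t_0}\mathbb P(g(X^t)\le y)\,\mathrm dt.$$

To bound the covariance from above, let $I_i(x_{-i})$ indicate that $U(x_{-i},\cdot)$ is not constant on $[0,b]$. In that case $g(x_{-i},b)>y+b$ and $g(x_{-i},0)<y+w-b$. As $g$ is 1-Lipschitz in $x_i$,
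$$I_i(x_{-i})\le\mathbb I(y<g(x)\le y+w)\qquad\text{for every }x_i\in[0,b].$$
The function $u\mapsto I_i(x_{-i})u-U(x_{-i},u)$ is increasing. Thus the $i$th summand in (2.4) is at most
$$\mathbb E\big[I_i(X_{-i})\,\mathrm{Cov}_i(\mathrm{id},V(Y^\rho_{-i},\cdot))\big]=\mathbb E\big[I_i(X_{-i})\,L_iV(Y^\rho)\big].$$
The equality uses (3.2) and the independence of $Y_i^\rho$ from $(X_{-i},Y^\rho_{-i})$. The sum over $i$ is at most
$$\mathbb E\big[\mathbb I(y<g(X)\le y+w)\,LV(Y^\rho)\big]\le\mathbb P(y<g(X)\le y+w).$$
Integrate over $\rho$ and let $t_0\to\infty$. □

By the lemma, a party with a slowly decaying tail reaches high levels quickly as the losses rise. By (3.3), the parties cannot all do so. This gives our first main result.

**Theorem 3.2.** *Let $X_1,\dots,X_n$ be independent with values in $[0,b]$. For every $f\in\mathcal C^2$ and every $w>2b$,*
$$\mathbb E[(S-K(f))_+]\le\sum_{j=1}^m\mathbb E[(f_j(X)-v_j)_+]\le\frac\alpha{1-\alpha}\left(\sigma\sqrt{\frac{\pi m}2\cdot\frac w{w-2b}}+2mw\right).\tag{3.5}$$
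*The choice $w=4b$ gives (1.1).*

**Proof.** Put $h=\sum_j(f_j-v_j)_+$ and $D=\mathbb E[h(X)]$. The first inequality holds because $(S-K(f))_+\le h(X)$. For integers $k\ge0$ let
$$r_{jk}=\alpha^{-1}\mathbb P(f_j(X)>v_j+kw)\in[0,1],\qquad\theta_{jk}=\int_0^\infty\mathbb P(f_j(X^t)\le v_j+kw)\,\mathrm dt.$$
Let $\mathcal I$ be the finite set of pairs $(j,k)$ with $k\ge1$ and $r_{j,k+1}>0$. Bounding the tail integrals by Riemann sums gives
$$D/\alpha\le2mw+w\sum_{\mathcal I}r_{j,k+1}.\tag{3.6}$$
For $(j,k)\in\mathcal I$, Lemma 3.1 shows that $\theta_{jk}$ is finite and
$$\theta_{jk}\,r_{j,k+1}\le\frac{r_{jk}-r_{j,k+1}}{w-2b}.\tag{3.7}$$

The function $S(x)-h(x)=\sum_jf_j(x)\wedge v_j$ is increasing. By (3.3),
$$w\sum_{\mathcal I}\mathbb P(f_j(X^u)>v_j+kw)\le\mathbb E[h(X^u)]\le D+u\sigma^2.$$
Integrating over $0\le u\le t$ yields
$$w\sum_{\mathcal I}(t-\theta_{jk})_+\le tD+\sigma^2t^2/2.$$
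Substitute $t=aZ_+$ with $a>0$, take expectations and divide by $a$:
$$w\sum_{\mathcal I}\ell(\theta_{jk}/a)\le\frac D{\sqrt{2\pi}}+\frac{a\sigma^2}4.\tag{3.8}$$

For $0<r\le1$ put $\zeta(r)=\sqrt{2\log(1/r)}$ and $M(r)=\bar\Phi(\zeta(r))/r$. The normal Mills ratio is decreasing, so $M$ is increasing, and
$$\int_0^1M(r)\,\mathrm dr=\int_0^\infty\zeta\,\bar\Phi(\zeta)\,\mathrm d\zeta=\frac14.$$
The inequality $\ell(\vartheta)\ge\mathbb E[(Z-\vartheta)\mathbb I(Z>\zeta(r))]$ reads
$$\frac r{\sqrt{2\pi}}\le\ell(\vartheta)+\vartheta\,rM(r).$$
Apply it with $r=r_{j,k+1}$ and $\vartheta=\theta_{jk}/a$. For each $j$, the sum of $(r_{jk}-r_{j,k+1})M(r_{j,k+1})$ over $k$ is at most $\int_0^1M$. Hence (3.7) and (3.8) give
$$\frac w{\sqrt{2\pi}}\sum_{\mathcal I}r_{j,k+1}\le\frac D{\sqrt{2\pi}}+\frac{a\sigma^2}4+\frac{mw}{4a(w-2b)}.$$
Minimizing over $a$ and inserting the result in (3.6), we obtain
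$$D/\alpha\le2mw+D+\sigma\sqrt{\frac{\pi m}2\cdot\frac w{w-2b}},$$
which is (3.5). □

**Remark 3.1.** *By Lemma 2.1, the bound on $\mathbb E[(S-K(f))_+]$ extends to unbounded independent losses, for any $b>0$, after adding $\sum_i\mathbb E[(X_i-b)_+]$ to its right-hand side.*

### 3.3. Capital minimization with $\mathcal C^2$ constraint: attaining the square root

We now construct contracts on independent normal variables, which will represent standardized block sums. Each reinsurer pays mainly when a few specified blocks are simultaneously bad. The difficulty is that the retained loss must increase everywhere, including in unlikely states where many reinsurers pay on the same block. We therefore add terms that exhaust the reinsurers' limits before such a conflict arises.

**Proposition 3.2.** *Fix $0<\varepsilon<1/2$ and $C\ge1$. For all sufficiently large $m$ and all $\alpha\in[m^{-C},Cm^{-1/2}]$, the following holds with $\kappa$ defined by $\ell(\kappa)=(1-2\varepsilon)\alpha\sqrt m$. There are an integer $N$ and increasing functions $g_1,\dots,g_m$ on $\mathbb R^N$, with sum $Z(\xi)=N^{-1/2}\sum_k\xi_k$, such that*

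*(i) for $j\ge2$, $g_j$ is non-negative and vanishes where $Z(\xi)\le\kappa$;*

*(ii) for a standard normal vector $\xi$, $\mathbb P(g_1(\xi)>\kappa)<\alpha$, and $\mathbb P(g_j(\xi)>0)<\alpha$ for $j\ge2$.*

**Proof.** All asymptotic notation refers to $m\to\infty$ with $\varepsilon$ and $C$ fixed, uniformly in $\alpha$. Put
$$\beta=m^{-1/2},\qquad z=z_\beta,\qquad\omega=\sqrt z,$$
so that $z^2\sim\log m$. Fix $\eta\in(0,1/4)$ with $(1-4\eta)(1-\eta)^2/(1+\eta)>1-\varepsilon$.

*Step 1: constants.* Let $d_q=q^{-1/2}-(q+1)^{-1/2}$. We claim that there are a finite set $Q$ of integers $q\ge2$ with $qe^{1-\eta q}\le\eta$, and numbers $u_q>0$, such that
$$A=\sum_{q\in Q}\frac{d_q}{\sqrt q\,u_q},\qquad B=\sum_{q\in Q}d_q\frac{1-e^{-u_q}}{u_q}\qquad\text{satisfy}\qquad\frac B{\sqrt A}\ge1-\eta.\tag{3.9}$$
Let $u(x)$, $0<x<1$, be the inverse of $x=1-(1+u)e^{-u}$. Since $\mathrm dx=ue^{-u}\mathrm du$,
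$$\int_0^1\frac x{u(x)}\,\mathrm dx=\frac14,\qquad\int_0^1\frac{1-e^{-u(x)}}{u(x)}\,\mathrm dx=\frac12.$$
Choose a compact subinterval of $(0,1)$ carrying nearly all of both integrals. Let $Q$ consist of those $q$ for which $\sqrt{q_0/q}$ lies in this interval, and set $u_q=u(\sqrt{q_0/q})$. As $q_0\to\infty$, the Riemann sums $q_0A$ and $\sqrt{q_0}B$ converge to the two restricted integrals. Any large $q_0$ proves the claim. From now on $Q$ and the $u_q$ are fixed, independently of $m$.

*Step 2: contracts on one array.* Write $\tau_q=z/\sqrt q$. For a given $q\in Q$ put
$$\tau=\tau_q,\qquad\Delta=\tau_q-\tau_{q+1}=zd_q,\qquad H=\frac{u_q}\tau,\qquad p=\Big\lfloor\big((1-4\eta)q\Delta/H\big)^{1/(q-1)}\Big\rfloor.$$
Then $H\to0$, $p\to\infty$, $p=O(z^2)$, and
$$\frac{Hp^{q-1}}{q\Delta}\le1-4\eta,\qquad\frac{Hp^{q-1}}{q\Delta}\to1-4\eta.\tag{3.10}$$

Consider $qp$ variables $\xi_k$ arranged in $q$ rows of length $p$. A *transversal* $J$ selects one variable from each row. Each of the $p^q$ transversals will correspond to a reinsurer. Write $R(x;a,a')=1\wedge\frac{(x-a)_+}{a'-a}$, and define
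$$y_k=R(\xi_k;\,\tau_{q+1}+2\omega,\,\tau-q\omega),\qquad\gamma=R(\xi_{[q+1]};\,\tau_{q+1}+\omega,\,\tau_{q+1}+2\omega),$$
where $\xi_{[q+1]}$ is the $(q+1)$th largest variable in the array. The first ramp has width $\Delta'=\Delta-(q+2)\omega\sim\Delta$. Let $\bar y$ be the average of the $y_k$ over the array. For $z^{-2}\le r\le z^2$ set
$$e_J(\xi,r)=\Big(\sum_{k\in J}\big(\xi_k\wedge(\tau+\omega)\big)-q\tau+\frac{\log r}\tau\Big)_+,$$
$$h_J(\xi,r)=H\wedge\Big(e_J(\xi,r)+H\gamma\prod_{k\in J}y_k+H\,R(\bar y;\eta,1-\eta)\Big).$$
For $0\le r<z^{-2}$ set $h_J(\xi,r)=rz^2h_J(\xi,z^{-2})$. Each $h_J$ is continuous and increasing in $(\xi,r)$. For large $m$ we have $|\log r|/\tau<\omega$ on $[z^{-2},z^2]$, so
$$e_J>0\quad\Longrightarrow\quad\xi_k>\tau-q\omega\ \text{ and }\ y_k=1\ \text{ for all }k\in J.\tag{3.11}$$

*Step 3: the slope bound.* We claim that, as a function of any one $\xi_k$, the sum $\sum_Jh_J$ has slope at most one on the band $[\tau_{q+1}+\omega,\tau_q+\omega]$ and slope zero elsewhere. It suffices to treat $r\ge z^{-2}$. The assertion outside the band follows from the definitions and (3.11). The functions are piecewise linear in $\xi_k$, and there are two cases.

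(a) Suppose $\gamma<1$. Then at most $q$ of the $y$'s are positive. Hence $\bar y\le1/p<\eta$, and at most one $h_J$ is non-zero. The quantities $\gamma$, $y_k$ and $e_J$ vary with $\xi_k$ on disjoint intervals. The slope is therefore at most $\max\{H/\omega,H/\Delta',1\}=1$.

(b) Suppose $\gamma=1$. By (3.11),
$$h_J=H\Big(1\wedge\Big(\prod_{l\in J}y_l+R(\bar y;\eta,1-\eta)\Big)\Big).$$
If $\bar y>1-\eta$, every $h_J$ equals $H$ and the slope is zero. Otherwise, let $P$ be the product of the row averages $\bar y_i$ over the $q-1$ rows not containing $k$. Summing over these rows gives $\sum_i(1-\bar y_i)\ge\eta q-1$, so $qP\le qe^{1-\eta q}\le\eta$. By (3.10) the slope is at most
$$\frac H{\Delta'}\left(p^{q-1}P+\frac{p^q}{(1-2\eta)qp}\right)\le\frac\Delta{\Delta'}(1-4\eta)\left(\eta+\frac1{1-2\eta}\right)\le\frac\Delta{\Delta'}(1-\eta).$$
This is less than one for large $m$, which proves the claim.

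*Step 4: frequency and size of payments.* Let the $\xi_k$ be independent standard normal. We show that, uniformly in $r\in[z^{-2},z^2]$,
$$\mathbb P(h_J>0)\le(1+o(1))\beta r,\qquad\mathbb E[h_J]\ge(1-o(1))\beta r\,\frac{1-e^{-u_q}}\tau.\tag{3.12}$$
We use $\bar\Phi(z+x/z)\sim\beta e^{-x}$, which holds uniformly for $|x|\le3\log z$.

If $\gamma=0$, then $h_J=H\wedge e_J$. Moreover,
$$\mathbb P(e_J>0)\le\bar\Phi(z-z^{-1}\log r)\sim\beta r,$$
$$\mathbb P(\gamma>0)\le\big(qp\,\bar\Phi(\tau_{q+1}+\omega)\big)^{q+1}\le z^{O(1)}e^{-z^2/2-z\omega}=o(\beta z^{-2}).$$
This proves the first part of (3.12).

For the second part, let $0<x\le H$ and $c=\tau+(x-\tau^{-1}\log r)/q$, so that $c\le\tau+\omega/2$. Let $\bar\xi$ be the average of the $\xi_k$ over $J$. Suppose that $\bar\xi\ge c$ and that $\xi_k-\bar\xi\le\omega/2$ for all $k\in J$. Then $\xi_k\wedge(\tau+\omega)\ge c+\xi_k-\bar\xi$ for each $k\in J$, and hence $e_J\ge x$. The deviations $\xi_k-\bar\xi$ are independent of $\bar\xi$, and $\omega\to\infty$. Thus
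$$\mathbb P(h_J\ge x)\ge(1-o(1))\,\bar\Phi\Big(z+\frac{\tau x-\log r}z\Big)=(1-o(1))\beta re^{-\tau x}.$$
Integration over $0<x\le H$ completes the proof of (3.12).

*Step 5: assembling the arrays.* Take $N=\lfloor m/(Az^2)\rfloor$. For each $q\in Q$, divide the same $N$ variables into $\lfloor N/(qp)\rfloor$ disjoint arrays, ignoring any remainder. By (3.10), the resulting number of transversals is at most, and asymptotic to,
$$(1-4\eta)N\frac\Delta H=(1-4\eta)Nz^2\frac{d_q}{\sqrt q\,u_q}.$$
The total over $Q$ is at most $(1-4\eta)m\le m-1$. Assign a different reinsurer to each transversal, and let the other reinsurers pay nothing. Summing over all transversals, put
$$W(\xi,r)=N^{-1/2}\sum_Jh_J(\xi,r).$$
The bands in Step 3 have disjoint interiors for different $q$. Therefore $Z(\xi)-W(\xi,r)$ is increasing in $\xi$ for every $r$.

Since $\sqrt N\,z\beta\to A^{-1/2}$, relations (3.9) and (3.12) give, for $r\in[z^{-2},z^2]$,
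$$\mathbb E[W(\xi,r)]\ge(1-o(1))(1-4\eta)\sqrt N\,z\beta B\,r\ge(1-o(1))(1-4\eta)(1-\eta)\,r.$$
For fixed $q$ and $r$, the array totals $\sum_Jh_J$ are independent and lie in $[0,p^qH]$, where $p^qH\le z^{O(1)}$. Their sum has mean at least $\sqrt m\,z^{-O(1)}$. By the multiplicative Chernoff bound, it falls below $1-\eta$ times its mean with probability at most $\exp(-m^{1/3})$.

Apply this to every $q\in Q$ and to the $O(\log z)$ points $r=z^{-2}(1+\eta)^i\le z^2$, $i\ge0$. Monotonicity in $r$ and the choice of $\eta$ give an event $\mathcal E$, with $\mathbb P(\mathcal E^c)=o(\alpha)$, on which
$$W(\xi,r)\ge(1-\varepsilon)r\qquad\text{for all }r\in[z^{-2},z^2].\tag{3.13}$$

*Step 6: matching the aggregate loss.* Let $r^*(\xi)$ be the smallest $r\in[0,z^2]$ with $Z(\xi)-W(\xi,r)\le\kappa$, or $z^2$ if there is none. By Step 5, $r^*$ is increasing. The reinsurer of $J$ pays
$$g_J(\xi)=N^{-1/2}h_J(\xi,r^*(\xi)).$$
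This function is increasing and satisfies (i), because $r^*=0$ where $Z(\xi)\le\kappa$. By continuity in $r$, the insurer retains
$$g_1(\xi)=Z(\xi)\wedge\Big(\kappa\vee\big(Z(\xi)-W(\xi,z^2)\big)\Big),$$
which is also increasing.

It remains to prove (ii). The range of $\alpha$ implies $-C\le\kappa\le O(z)$. By (3.13),
$$\mathbb P(g_1>\kappa)\le\mathbb P(\mathcal E^c)+\bar\Phi\big((1-\varepsilon)z^2-C\big)=o(\alpha).$$

Now fix $J$. Let $Z'$ be $Z(\xi)$ with the variables of the array of $J$ omitted, and put $\delta=m^{-1/4}$. The variance of $Z(\xi)-Z'$ is at most $z^{O(1)}/m$, so $\mathbb P(|Z(\xi)-Z'|>\delta)=o(\alpha)$. On $\mathcal E\cap\{|Z(\xi)-Z'|\le\delta\}$, the event $g_J>0$ implies $Z'>\kappa-\delta$ and, by (3.13),
$$r^*(\xi)\le r':=z^2\wedge\Big(z^{-2}+\frac{Z'-\kappa+\delta}{1-\varepsilon}\Big).$$
Hence it implies $h_J(\xi,r')>0$. Since $Z'$ is independent of the array, (3.12) yields
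$$\begin{aligned}
\mathbb P(g_J>0)&\le(1+o(1))\,\beta\,\mathbb E[r'\,\mathbb I(Z'>\kappa-\delta)]+o(\alpha)\\
&\le(1+o(1))\,\beta\Big(2z^{-2}\bar\Phi(\kappa-\delta)+\frac{\ell(\kappa-\delta)}{1-\varepsilon}\Big)+o(\alpha).
\end{aligned}$$
The second line uses that $Z(\xi)-Z'$ is symmetric and independent of $Z'$, together with Jensen's inequality.

The ratio $\bar\Phi(x)/\ell(x)=-(\log\ell)'(x)$ is $O(1+x_+)$, hence $O(z)$ for $x\le\kappa$. So the first term in parentheses is negligible compared with the second, and $\ell(\kappa-\delta)\sim\ell(\kappa)$. Since $\beta\ell(\kappa)=(1-2\varepsilon)\alpha$,
$$\mathbb P(g_J>0)\le\Big(\frac{1-2\varepsilon}{1-\varepsilon}+o(1)\Big)\alpha<\alpha$$
for large $m$, uniformly in $J$. □

Combining this construction with Theorem 3.2 gives the square-root law.

**Theorem 3.3.** *For every homogeneous portfolio and all $\alpha$ and $m$,*
$$\ell(\kappa_2^-)\le\sqrt{\frac\pi2}\;\frac{\alpha\sqrt m}{1-\alpha}.\tag{3.14}$$
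*Conversely, for $0<\varepsilon<1$ and $C\ge1$ there is $m_0=m_0(\varepsilon,C)$, independent of the loss distribution, such that*
$$\ell(\kappa_2^+)\ge(1-\varepsilon)\,\alpha\sqrt m\tag{3.15}$$
*whenever $m\ge m_0$ and $m^{-C}\le\alpha\le Cm^{-1/2}$.*

**Proof.** Take $b_n$ from Lemma 2.1 and $w_n$ with $b_n=o(w_n)$ and $w_n=o(\sigma)$. Theorem 3.2, Remark 3.1 and (2.3) give (3.14).

For (3.15), apply Proposition 3.2 with $\varepsilon/2$ in place of $\varepsilon$. Form $N$ blocks of $n'=\lfloor n/N\rfloor$ policies. Let $\mu$ and $s^2$ be the mean and variance of $X_1$, and define
$$\xi_k(x)=\frac{\sum_{i\in\text{block }k}x_i-n'\mu}{s\sqrt{n'}},\qquad f_j(x)=s\sqrt{n'N}\,g_j(\xi(x)),\quad j\ge2.$$
The retained loss $f_1(x)$ equals $n'N\mu+s\sqrt{n'N}\,g_1(\xi(x))$ plus the losses on fewer than $N$ leftover policies. Thus all shares are increasing. For large $n$ we have $Z(\xi(0))<\kappa$, so all shares vanish at the origin. They are therefore non-negative, and $f\in\mathcal C^2$.

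The $g_j$ are increasing with a linear sum, so they are continuous. The vector $\xi(X)$ converges in law to a standard normal vector. By property (ii) and the portmanteau theorem, $v_j=o(\sigma)$ for $j\ge2$ and $v_1\le\mathbb E[S]+\kappa\sigma+o(\sigma)$. Hence $\kappa_2^+\le\kappa$, which is (3.15). □

**Remark 3.2.** *We have $\ell(0)=1/\sqrt{2\pi}$. Reducing the limiting margin to zero within $\mathcal C^2$ therefore requires*
$$m\ge\frac{(1-\alpha)^2}{\pi^2\alpha^2},$$
*while $m=(1+o(1))/(2\pi\alpha^2)$ suffices as $\alpha\to0$. For $\alpha=0.005$ the necessary number exceeds 4000.*

**Remark 3.3.** *The threshold $m_0$ produced by the proof is far beyond any practical number of reinsurers. The purpose of the construction is to show that the constant $\sqrt{\pi/2}$ in (3.14) cannot be replaced by a number below one. The bounds (3.5) and (3.14) hold for every $m$.*

### 3.4. Capital minimization with $\mathcal C^3$ constraint

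For comparison, we adapt the tail-splitting allocation of Embrechts et al. (2018) and Weber (2018).

**Theorem 3.4.** *For a homogeneous portfolio, $\kappa_3^\pm=z_{m\alpha}$ if $m\alpha<1$, and $\kappa_3^\pm=-\infty$ otherwise.*

**Proof.** If $S>K(f)$, then $f_j(X)>v_j$ for some $j$. Thus $\mathbb P(S>K(f))\le m\alpha$, which gives the lower bound.

Conversely, take $0<\alpha'<\alpha\wedge m^{-1}$ and put $t_j=\mathbb E[S]+z_{j\alpha'}\sigma$ for $1\le j\le m$. These levels are positive for large $n$. Let reinsurer $j\ge2$ pay $(S-t_m)\,\mathbb I(t_j<S\le t_{j-1})$. The insurer retains $S\wedge t_m$ if $S\le t_1$, and $S$ otherwise, which is an increasing function. For large $n$ we have $v_1\le t_m$ and $v_j=0$ for $j\ge2$. Hence $\kappa_3^+\le z_{m\alpha'}$. Let $\alpha'$ increase to $\alpha\wedge m^{-1}$. □

**Corollary 3.1.** *Consider a homogeneous portfolio, and let $\alpha=m^{-a}$ with $a>1$ fixed. Let $P_c$ be any limit point of $\mathbb P(S>K_c)$ as $n\to\infty$. Then, as $m\to\infty$,*
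$$P_1=\alpha\,m^{o(1)},\qquad P_2\asymp\alpha\sqrt{m\log m},\qquad P_3=\alpha m,$$
*where $\asymp$ means that the ratio stays between two positive constants depending only on $a$.*

**Proof.** By (2.3), $P_c=\bar\Phi(\kappa)$ for some $\kappa\in[\kappa_c^-,\kappa_c^+]$. For $c=1$, Theorem 3.1 gives $\kappa=z_\alpha-o(1)$. For $c=2$, Theorem 3.3 gives $\ell(\kappa)\asymp\alpha\sqrt m$. Hence $\kappa\asymp\sqrt{\log m}$, and $\bar\Phi(\kappa)\sim\kappa\ell(\kappa)$. The case $c=3$ is Theorem 3.4. □

**Remark 3.4.** *The table shows limiting margins, in standard deviations of $S$, at $\alpha=0.005$. The margin without reinsurance is $2.58$.*

| Number of parties $m$ | 20 | 50 | 100 | 200 | 1000 |
|---|---|---|---|---|---|
| Guaranteed in $\mathcal C^2$ by (3.14) | 1.51 | 1.31 | 1.14 | 0.96 | 0.49 |
| Infimum in $\mathcal C^3$ | 1.28 | 0.67 | 0 | $-\infty$ | $-\infty$ |

## 4. CVaR RISK MEASURE AND THE ROLE OF THE ASSUMPTIONS

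Let $CVaR_\alpha(Y)=\alpha^{-1}\int_0^\alpha VaR_u(Y)\,\mathrm du$. This risk measure is subadditive, so every programme satisfies $\sum_jCVaR_\alpha(f_j(X))\ge CVaR_\alpha(S)$. Equality holds when nothing is ceded. The minimal total CVaR therefore depends neither on the class nor on $m$.

Returning to VaR, we first weaken independence. The losses are *associated* if any two bounded increasing functions of $X$ have non-negative covariance (Esary et al. (1967)). This includes losses that are increasing functions of independent common and individual shocks. The next argument uses the exponential bound behind the entropic value at risk of Ahmadi-Javid (2012).

**Proposition 4.1.** *Let $X$ be associated, and suppose $\Lambda(t)=\log\mathbb E[e^{t(S-\mathbb E[S])}]$ is finite for a given $t>0$. Every $f\in\mathcal C^2$ satisfies*
$$\mathbb E[(S-K(f))_+]\le\frac\alpha{1-\alpha}\cdot\frac{\Lambda(t)+m\log(1/\alpha)}t.$$
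*If $\Lambda(t)\le\bar\sigma^2t^2/2$ for all $t>0$, the left side is at most $\frac\alpha{1-\alpha}\bar\sigma\sqrt{2m\log(1/\alpha)}$.*

**Proof.** Put $h_j=(f_j(X)-v_j)_+$ and $D=\sum_j\mathbb E[h_j]$. Choose a random variable $\chi_j\in[0,1]$ with mean $\alpha$ that equals one on $\{h_j>0\}$. Jensen's inequality gives
$$\mathbb E[e^{th_j}]\ge\mathbb E[\chi_je^{th_j}]\ge\alpha\,e^{t\mathbb E[h_j]/\alpha}.$$
The $h_j$ and $S-\sum_jh_j$ are increasing functions of $X$. By association and Jensen's inequality,
$$\mathbb E[e^{tS}]\ge\mathbb E\big[e^{t(S-\sum_jh_j)}\big]\prod_j\mathbb E[e^{th_j}]\ge e^{t(\mathbb E[S]-D)}\,\alpha^me^{tD/\alpha}.$$
Take logarithms and use $\mathbb E[(S-K(f))_+]\le D$. Minimizing over $t$ gives the last claim. □

The following examples show that protection is lost when single claims drive the tail, even within $\mathcal C^1$.

**Example 4.1.** Let $n=m$, and let the independent losses equal $b$ with probability $\alpha$ and zero otherwise. The programme $f_j(x)=x_j$ has $K(f)=0$ and $\mathbb E[(S-K(f))_+]=\alpha mb$. Here $\sigma\sqrt m\le\sqrt\alpha\,mb$. Thus a term of order $mb$ is needed in (1.1).

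**Example 4.2.** Let the losses be i.i.d. Pareto with tail index $a\in(1,2)$, and fix $m$. Divide them into $m-1$ equal blocks. Let each reinsurer pay the excess of one block sum over its own $VaR_\alpha$. These contracts are convex and have zero VaR.

As $n\to\infty$, the normalized block sums converge to i.i.d. stable variables $Y_j$ with $\mathbb P(Y_j>y)\sim y^{-a}$. The normalized retained loss converges to $\sum_j(Y_j\wedge v)$, where $v=VaR_\alpha(Y_j)$. It exceeds $(1+\varepsilon)v$ only if two of the $Y_j$ exceed $\varepsilon v/m$, an event of probability $O(\alpha^2)$ as $\alpha\to0$. The limiting normalized capital is therefore at most $(1+\varepsilon)v$ for small $\alpha$. On the other hand,
$$\mathbb P\Big(\sum_jY_j>(1+\varepsilon)v\Big)\sim(m-1)(1+\varepsilon)^{-a}\alpha.$$
The limiting probability of a shortfall is thus at least $(1-o(1))(m-1)\alpha$ as $\alpha\to0$.

## 5. CONCLUDING REMARKS

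For one loss, the admissible class determines the shape of the VaR-optimal treaty. For a portfolio shared among many parties, it also determines how much protection a VaR standard provides. In large homogeneous portfolios of independent losses with finite variance, convex treaties release almost no capital while $\alpha\sqrt m$ is small. Monotone treaties leave an expected uncovered loss of order at most $\alpha\sigma\sqrt m$, and this order is attained in the range of Theorem 3.3. Requiring only the retained loss to increase gives no protection beyond the bound $m\alpha$. The usual condition against moral hazard therefore has a prudential value as well, although it does not remove the arbitrage as CVaR does.

Two questions remain open. One is the exact constant in Theorem 3.3, which we expect to be $1$. The other is the exact value of $K_2$, and the form of the optimal programme, for a fixed small number of parties.
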